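# Superlinear Coherence of Cyclic Memory Retrieval in Non-reciprocal Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many periods of cyclic retrieval a non-reciprocal Hopfield network can complete before thermal noise erases its phase. For the two-memory limit cycle, Xue, Maghrebi, Mias and Piermarocchi found a coherence time linear in the number $N$ of spins. We consider Glauber dynamics with a fixed number $p$ of binary patterns and couplings of order $1/N$. For every large $p$, we construct networks that complete $N^{p/2-O(\log p)}$ periods on schedule, with overlap close to one and probability tending to one. We also prove that no network in this class exceeds $O(N^{(p+1)/2}\sqrt{\log N})$ coherent periods. The optimal exponent is therefore $(1/2+o(1))p$. In the construction, the patterns, couplings and initial state are chosen for each $N$. The period grows with $N$, which we show to be unavoidable.

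**Contents.** 1 Introduction. 2 Cyclic networks with $p$ memories. 3 Critical Dynamics. 4 Glauber Dynamics. 5 Master Equation. 6 Conclusions.

## 1 Introduction

A Hopfield network [1] stores patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ in couplings of the form

$$J_{jk}=\frac1N\sum_{\mu,\nu=1}^p\lambda_{\mu\nu}\,\xi^\mu_j\xi^\nu_k .\tag{1}$$

When the matrix $\lambda$ is not symmetric, the network can visit its memories periodically. It then acts as a clock, whose quality is the number of periods for which it stays in phase.

Xue et al. [2] analyzed the case $p=2$. Its limit cycle phase is bounded by a Hopf line and a fold line, which meet at a cusp. They found correlation times of order $N^{1/2}$ and $N^{1/3}$ on these two lines, and of order $N$ inside the phase. Related two-population models are studied in [3,4].

The linear law comes from phase diffusion and is familiar from chemical oscillators [5,6]. Better scaling has been observed numerically for ensembles of noiseless oscillators [7]. Recent work on asymmetric Hopfield networks has addressed the capacity for cycles and sequences [8–10]. As for upper bounds, the quality of a Markov clock is at most proportional to its number of states [11–13]. For Eq. (1), the magnetizations of the $2^{p-1}$ subnetworks form a Markov chain with $O(N^{2^{p-1}})$ states. This leaves a wide gap between the exponents $1$ and $2^{p-1}$.

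Here we show that, for bounded $\lambda$ and large fixed $p$, the optimal exponent lies between $p/2-O(\log p)$ and $(p+1)/2$. The optimum is taken over patterns, couplings and initial states, all of which may depend on $N$. The idea is that thermal noise blurs each overlap on the scale $N^{-1/2}$, so $p$ overlaps resolve about $N^{p/2}$ states. An ordinary limit cycle uses only a curve in this space. Near a multicritical point, almost every overlap can serve as one digit of a counter.

The construction uses the two-memory network of [2] twice. One copy, near the cusp, supplies the ticks of the counter. A second copy, on the fold line, turns the vanishingly weak output of the counter into complete memory switches. This is the controlled switching predicted in [2], which we prove in the form needed here.

Several ingredients come from the theory of computation. Running a program by switching between contracting flows goes back to Branicky [14] and, for polynomial flows, to Graça et al. [15]. The principle that noise limits the memory of an analog system is developed in [16]. Population protocols also implement large counters [17], but they rely on error-free changes of individual agents. In our networks every update is noisy, and one spin changes the field on another by only $O(1/N)$.

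In Sect. 2 we state the results and divide the network into subnetworks. Sect. 3 analyzes their critical dynamics. Sect. 4 controls phase diffusion and completes the construction. Sect. 5 proves the upper bound and is independent of the construction. Sect. 6 discusses what remains open.

## 2 Cyclic networks with $p$ memories

### 2.1 Coherent periods

Each spin $\sigma_j=\pm1$ is resampled at rate one, with mean $\tanh h_j$, where $h_j=\sum_{k\ne j}J_{jk}\sigma_k$. These are the rates of [2], with $\tau_0=1$ and the inverse temperature absorbed in $\lambda$. We write

$$m_\mu=\frac1N\sum_j\xi_j^\mu\sigma_j,\qquad z=m_1-im_2 .$$

The *number of coherent periods* $\mathcal Q$ is the supremum of $\omega T/2\pi$ over all $\omega,T>0$ for which

$$\left|\frac1T\int_0^Te^{-i\omega t}\,\mathbb E f(\sigma(t))\,dt\right|\ge\frac12\tag{2}$$

holds for some initial configuration and some complex observable with $|f|\le1$.

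An upper bound on $\mathcal Q$ also controls the usual measures of coherence. A two-time correlation function is a weighted average of signals $\mathbb Ef(\sigma(t))$. Moreover, every nonzero Liouvillian eigenvalue $\Lambda$ satisfies $|\mathrm{Im}\,\Lambda|/\mathrm{Re}\,\Lambda\le2\pi\mathcal Q$. To see this, start where the eigenfunction has largest modulus and take $T=1/\mathrm{Re}\,\Lambda$.

**Theorem 1.** *There are absolute constants $p_0,C_0$ with the following property. For $p\ge p_0$ and $0<\rho<1/4$ there is $K$ such that, for every large $N$, one can choose $p$ patterns, coefficients $|\lambda_{\mu\nu}|\le K$, an initial configuration, a period $P$ and an integer*

$$Q\ge N^{p/2-C_0\log p}$$

*so that, with probability tending to one as $N\to\infty$,*

$$|z(t)-i^k|\le\rho\quad\text{for all integers }0\le k<4Q\text{ and all }t\text{ with }k+\rho\le\frac{4t}{P}\le k+1-\rho .\tag{3}$$

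The network thus retrieves $\xi^1,-\xi^2,-\xi^1,\xi^2$ in turn, $Q$ times, on a deterministic schedule.

**Theorem 2.** *For all $p,K$ there is $C$ such that, for $N\ge2$, arbitrary patterns and $|\lambda_{\mu\nu}|\le K$, Eq. (2) implies*

$$\omega T\le C\min\left\{1+\frac N\omega,\ N^{(p+1)/2}\sqrt{\log N}\right\}.\tag{4}$$

The first bound shows that the linear law of [2] is optimal at any fixed frequency. For the second, note that the step signal $i^{\lfloor4t/P\rfloor}/\sqrt2$ has Fourier amplitude $2/\pi$ at $\omega=2\pi/P$. Theorem 1 with $\rho=1/100$ therefore gives Eq. (2) with $f=z/\sqrt2$ and $T=QP$. For $p\ge p_0$, $K$ large in terms of $p$, and $N$ large, we obtain

$$N^{p/2-C_0\log p}\ \le\ \sup_{\xi,\ |\lambda_{\mu\nu}|\le K}\mathcal Q\ \le\ C\,N^{(p+1)/2}\sqrt{\log N}.$$

### 2.2 Subnetworks

Fix $\rho$ and the number $d\ge4$ of counter digits. Throughout the construction, constants may depend on $d$ and $\rho$ but not on $N$. The constants in $O(\log d)$ are absolute.

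Let $q=O(\log d)$ bound the degree of the polynomial system in Sect. 3.3. This degree does not depend on $N$. Set

$$\delta=N^{-1/(8qd)},\quad\varepsilon=\delta^{2q},\quad\eta=N^{-1/2}\delta^{-1},\quad\gamma=\eta\,\delta^{-3q-2},\quad\Delta=\gamma\,\delta^{-q}.$$

Here $\delta$ and $\varepsilon$ are the amplitudes of the counter and the clock, and $\eta,\gamma,\Delta$ are error levels. Let $u=2^{-L}$ be the largest power of two not exceeding $N^{-1/2+1/d}$. Then

$$\eta=o(\varepsilon^3),\qquad N\varepsilon^6\ge1,\qquad\delta^{-q}\Delta\le1,\qquad L\Delta=o(u).\tag{5}$$

We use six subnetworks, each of size of order $N$, with $|S|=|D|$ and $|S'|=|D'|$. At most $\rho N/8$ spins lie outside $S\cup D$. The table gives the fields before removal of the self-interaction, which is $O(1/N)$.

| Subnetwork | Role | Coordinate | Field |
|---|---|---|---|
| $S$ | display | $x$ | $\lambda_+x-\lambda_-y+2\delta o_1-\delta m_0/m_*$ |
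| $D$ | display | $y$ | $\lambda_+y+\lambda_-x+2\delta o_2-\delta m_0/m_*$ |
| $S'$ | clock | $\varepsilon Z_1$ | $\varepsilon[(1+\varepsilon^2)Z_1-\varepsilon^2Z_2]$ |
| $D'$ | clock | $\varepsilon Z_2$ | $\varepsilon[(1+\varepsilon^2)Z_2+\varepsilon^2Z_1]$ |
| $B_0$ | bias | $m_0$ | $2m_0$ |
| $B$ | counter | $m^B_\alpha$ | $\theta_jm_0/m_*+\sum_\alpha\chi_j^\alpha H_\alpha$ |

The first five coordinates are the mean spins of their subnetworks, and $m_*>0$ solves $m_*=\tanh2m_*$.

Each spin $j\in B$ has a *type*, consisting of a threshold $\theta_j$ and signs $\chi^\alpha_j$ indexed by a finite set of labels $\alpha$. The coordinates of $B$ are $m_\alpha^B=|B|^{-1}\sum_{j\in B}\chi_j^\alpha\sigma_j$. The quantities $H_\alpha$, $\delta o_1$ and $\delta o_2$ will be linear combinations of the coordinates, with bounded coefficients.

### 2.3 Mean field equations

Every coordinate has the form $m=N^{-1}\sum_jc_j\sigma_j$ with bounded $c_j$. It satisfies

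$$dm=\Big(-m+N^{-1}\sum_jc_j\tanh h_j\Big)dt+d\mathcal M,$$

where $\mathcal M$ is a martingale. The smoothed coordinate $\tilde m=m-\int_0^te^{-(t-t')}d\mathcal M(t')$ is absolutely continuous, and

$$\frac{d\tilde m}{dt}=-\tilde m+N^{-1}\sum_jc_j\tanh h_j .\tag{6}$$

**Lemma 1.** *With probability tending to one, $|m-\tilde m|\le\eta$ for all coordinates and all $t\le N^d$.*

*Proof.* On a unit time interval, the jumps and the predictable quadratic variation of $\mathcal M$ are $O(1/N)$. By Freedman's inequality [18], $\mathcal M$ stays within $\eta/6$ of its value at the start of the interval, except with probability $2e^{-cN\eta^2}=2e^{-c/\delta^2}$. Take a union bound over intervals and coordinates. Integrating by parts on each interval and summing a geometric series gives $|m-\tilde m|\le(\eta/3)\big(1+(1-e^{-1})^{-1}\big)<\eta$. ∎

In Sect. 3 we work on this event and drop the tildes. Each field in Eq. (6) is then the one in the table, evaluated on the smoothed coordinates, plus $O(\eta)$. We start the bias at $m_*+O(1/N)$. Since $m_*$ is linearly stable, $m_0=m_*+O(\eta)$ throughout.

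## 3 Critical Dynamics

### 3.1 Near the cusp: the clock

The pair $S',D'$ is an autonomous two-memory network, with symmetric coupling $1+\varepsilon^2$ and antisymmetric coupling $\varepsilon^2$. In the clock time $\tau=\varepsilon^2t$, Eqs. (5) and (6) give

$$\frac{dZ}{d\tau}=W(Z)+o(1),\qquad W(Z)=\Big(Z_1-Z_2-\tfrac13Z_1^3,\ Z_1+Z_2-\tfrac13Z_2^3\Big).$$

The annulus $3\le|Z|^2\le6$ is forward invariant for $W$. On it, the angular velocity is $1+|Z|^2\sin(4\arg Z)/12\ge1/2$, and the divergence is $2-|Z|^2\le-1$. By the Poincaré–Bendixson theorem it contains a cycle $\mathcal C$, which is hyperbolic and attracting.

Near such a cycle of an analytic planar field there are analytic coordinates $(\phi,\varrho)\in(\mathbb R/2\pi\mathbb Z)\times(-\varrho_0,\varrho_0)$ in which the flow is

$$\dot\phi=\Omega_0,\qquad\dot\varrho=-\kappa_0\varrho,\qquad\Omega_0,\kappa_0>0\tag{7}$$

(see [19]). A clock started within $o(1)$ of $\mathcal C$ therefore stays within $o(1)$ of it, and its phase advances at rate $\Omega_0+o(1)$. We call one revolution a *tick*.

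### 3.2 Near a multicritical point: polynomial dynamics

Each counter digit may cost only one pattern. To achieve this, all digits share a threshold distribution that cancels the nonlinearity of $\tanh$ to high order.

**Lemma 2.** *For $n\ge2$ there is a symmetric arithmetic progression $\Theta$, whose size is a power of two and is at most $n^{O(1)}$, with the following property. There are a strictly positive probability $\pi$ on $\Theta$, a constant $c_0>0$, and functions $\psi_0,\dots,\psi_{n-1}$ of mean zero under $\pi$, such that as $h\to0$,*

$$\mathbb E_\pi\tanh(h+\theta)=\mathrm{const}+c_0h+O(h^n),\qquad\mathbb E_\pi[\psi_k(\theta)\tanh(h+\theta)]=\frac{h^k}{k!}+O(h^n).$$

*Proof.* Put $R=20n^5$. Let $\Theta$ span $[-R,R]$ with spacing at most $1/R$, using $O(R^2)$ points. Every point of $[-1,1]$ is within $1/R$ of a node $x_\theta=\tanh\theta$. Let $l_\theta>0$ be the length of the set of points whose nearest node is $x_\theta$.

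The orthonormal Legendre polynomials $p_0,\dots,p_{n-1}$ satisfy $|p_k|\le n^{1/2}$ and $|p_k'|\le n^{5/2}$. The matrix $G_{kl}=\sum_\theta l_\theta p_k(x_\theta)p_l(x_\theta)$ thus differs from the identity by at most $4n^3/R$ in each entry, and by at most $1/(5n)$ in norm. Set $A=\sum_k(\sqrt2\,G^{-1}e_0)_k\,p_k$. By Cauchy–Schwarz, $|A-1|\le\sqrt2/4$. The weights $w_\theta=l_\theta A(x_\theta)$ are therefore positive. By construction, they integrate polynomials of degree below $n$ exactly over $[-1,1]$.

Choose $\pi(\theta)$ proportional to $w_\theta/(1-x_\theta^2)$. With $y=\tanh h$, the derivative of $\mathbb E_\pi\tanh(h+\theta)$ is a positive constant times

$$\sum_\theta w_\theta\frac{1-y^2}{(1+yx_\theta)^2}=\int_{-1}^1\frac{1-y^2}{(1+yx)^2}\,dx+O(y^n)=2+O(y^n).$$

This proves the first identity.

The functions $1,\tanh\theta,\tanh'\theta,\dots,\tanh^{(n-1)}\theta$ are polynomials in $x_\theta$ of degrees $0,\dots,n$. They are linearly independent on $\Theta$. A dual family in $L^2(\pi)$ provides the $\psi_k$. ∎

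We take $n=4qd$, so that $\delta^n=N^{-1/2}$, and introduce the slow time $s=\delta^{3q}t$. Consider *cells* $X_1,\dots,X_d$ and a vector $v$ of $O(\log d)$ *work variables*, obeying

$$\frac{dX_\mu}{ds}=U_\mu(v),\qquad\frac{dv}{ds}=U(v,X,Z).\tag{8}$$

We assume that $U$ is affine in $(X,Z)$. All components are polynomials of total degree at most $q$ and of degree at most three in each work variable. Their coefficients are bounded in $N$.

**Lemma 3.** *With $d+O(\log d)$ labels, one can choose the types in $B$ and the fields $H_\alpha$ so that the following holds. The variables $\delta X$ and $\delta v$ are fixed linear combinations of the $m^B_\alpha$. While $X$ and $v$ remain bounded, they satisfy Eq. (8) with errors $o(\gamma)$. Any bounded initial values can be prescribed to accuracy $O(1/(N\delta))$.*

*Proof.* We assign labels and fields as follows.

- Each cell has one label $\mu$, with $\delta X_\mu=m^B_\mu$ and $H_\mu=\delta X_\mu/c_0$.
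- Each work variable $v_a$ has a *holding* label with field $\delta v_a/c_0$, an *inlet* label with field $0$, and three *copy* labels with field $\delta v_a$. We define $\delta v_a$ as the sum of the holding and inlet overlaps.
- Two clock labels have fields $\varepsilon Z_1$ and $\varepsilon Z_2$.

For a nonempty set $I$ of labels, write $\chi^I$ and $H^I$ for the products over $I$. Give the type $(\chi,\theta)$ a probability proportional to

$$\pi(\theta)\Big[1+\sum_It_I\,\chi^I\,\psi_{|I|-1}(\theta)\Big].\tag{9}$$

For independent uniform signs, the mean of $\chi^\alpha\chi^I(\chi\cdot H)^{|I|-1}/(|I|-1)!$ is $H^{I\setminus\alpha}$ if $\alpha\in I$, and zero otherwise. Lemma 2 therefore gives

$$\mathbb E[\chi^\alpha\tanh(\theta+\chi\cdot H)]=c_0H_\alpha+\sum_{I\ni\alpha}t_IH^{I\setminus\alpha}+O(|H|^n).\tag{10}$$

The term $c_0H_\alpha$ cancels the decay term of Eq. (6) for every cell and every work variable.

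For each term of Eq. (8), form a set $I$ from one target label $\alpha$ and one label for each factor. The target is the cell label or the inlet label of the variable being driven. The factors are represented by distinct copy labels, together with a cell or clock label if the term contains one. Choose $t_I$ so that $t_IH^{I\setminus\alpha}$ is $\delta^{3q+1}$ times that term. All $t_I$ are $O(\delta^2)$, so Eq. (9) is positive for large $N$.

The remaining contributions of $I$ to Eq. (10) have no effect. If the target is an inlet, they contain its zero field. If the target is a cell, they drive only copy overlaps, on which no field depends.

Round the number of spins of each type to an integer, keeping the total $|B|$. The error in Eq. (6) is then $O(\eta+\delta^n+1/N)=O(\eta)$. In Eq. (8) it becomes $O(\eta\delta^{-3q-1})=o(\gamma)$.

Finally, the signs $\chi$ are uniform under Eq. (9), because each $\psi_k$ has mean zero. To start from an overlap vector $m^{\rm in}=O(\delta)$, give the spins of type $(\chi,\theta)$ the mean $\chi\cdot m^{\rm in}+O(1/N)$. ∎

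We can now list the patterns. Let $\xi^1$ be identically one. For each of $D,S',D',B_0,B$, take the pattern equal to $-1$ on that subnetwork and $+1$ elsewhere. The first of these is $\xi^2$. Add the sign vectors $\chi^\alpha$ and the $O(\log n)$ signed binary digits of the position of $\theta_j$ in $\Theta$, each extended by $+1$ outside $B$.

The indicators of all six subnetworks, and the vectors $\chi^\alpha\mathbf 1_B$ and $\theta\mathbf 1_B$, are fixed linear combinations of these patterns. The fields in the table therefore come from Eq. (1), with bounded $\lambda$ and

$$p=d+O(\log d).\tag{11}$$

### 3.3 An error-correcting counter

**Instructions.** We use three kinds of polynomial vector field. A field vanishes in all components that are not listed.

- *Assignment* $v_a\leftarrow A_a$, for a set of targets $v_a$, has components $A_a-v_a$. The polynomials $A_a$ involve no target. An assignment that does involve its targets is made in two steps, through spare variables.
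- *Rounding* of a set of variables $b$ has components $b(1-b)(2b-1)$.
- *Writing* $X_\mu\leftarrow w'$ has component $\sum_\nu\mathbb I_\nu X_\nu-w$ for a work variable $w$, and component $\mathbb I_\nu\,(w'-w)$ for each cell $X_\nu$.

The address $\mu$ is stored in $\lceil\log_2d\rceil$ work variables with ideal values $0$ and $1$. The polynomial $\mathbb I_\nu$ is the multilinear indicator of address $\nu$. Reading a cell is the assignment $w\leftarrow\sum_\nu\mathbb I_\nu X_\nu$. A test $b\leftarrow[A>0]$ is the assignment $b\leftarrow\frac12+A$ followed by rounding.

**Gates.** Let $V_1,\dots,V_{k_0}$ be a list of such fields, where $k_0$ is an absolute constant. The convex hull of the regular closed curve $\mathcal C$ is not a polygon, so it has infinitely many exposed points. Choose $k_0$ of them, in the order in which they are visited. There are then disjoint closed arcs around these points and affine functions $\ell_k$ such that $\ell_k=2$ at the $k$th point and $\ell_k\le-2$ on $\mathcal C$ outside the $k$th arc.

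We add work variables $g_k$ and let Eq. (8) be

$$\frac{dg_k}{ds}=g_k\big(\ell_k(Z)-g_k\big)+\gamma,\qquad\frac{d}{ds}(\text{other variables})=\sum_kg_kV_k .\tag{12}$$

Start the clock midway between the last and first arcs, with all $g_k=\gamma$. Cut time into *slots* whenever the phase passes a midpoint between consecutive arcs. Since $\tau=\delta^qs$, each slot has length of order $\delta^{-q}\gg\log N$ in slow time.

The errors in Eq. (12) are $o(\gamma)$, so the gates stay positive and bounded. Where $\ell_k\le-1$, we have $dg_k/ds\le-g_k+2\gamma$. Where $\ell_k\ge1$ and $g_k\le1/2$, we have $dg_k/ds\ge(g_k+\gamma)/2$. Consequently, in slot $k$ all other gates are $O(\gamma)$, while the integral of $g_k$ over the slot is at least $c\delta^{-q}$. The other variables follow $g_kV_k+O(\gamma)$, and this error integrates to $O(\Delta)$ over the slot.

**Lemma 4.** *Each slot executes its instruction with error $O(\Delta)$, under two conditions. A variable being rounded must start at distance at least $u/4$ from $1/2$. For writing, the address bits must be accurate to $O(\Delta)$. Writing may change $w$. All other variables change by $O(\Delta)$.*

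*Proof.* Let $G(s)$ be the integral of the active gate from the start of the slot. For an assignment, the linear equation gives

$$v_a(s)=e^{-G}v_a(0)+(1-e^{-G})A_a(0)+O(\Delta).\tag{13}$$

For rounding, subtract the accumulated $O(\gamma)$ error from $b$ and use $G$ as time. This gives $db/dG=b(1-b)(2b-1)+O(\Delta)$. The zero $1/2$ is linearly repelling, and the zeros $0,1$ are linearly attracting. Since $\Delta=o(u)$, the solution reaches an $O(\Delta)$ neighborhood of the correct bit in time $O(\log N)$ and stays there.

For writing, $Y=(X_\mu-w',\,w-w')$ satisfies

$$\frac{dY}{ds}=g_k\begin{pmatrix}0&-1\\1&-1\end{pmatrix}Y+O(g_k\Delta+\gamma).$$

Hence $|Y|\le Ce^{-G/2}+O(\Delta)$. Any other cell moves at speed $O(\Delta g_k|Y|+\gamma)$. Its total change is $O(\Delta+\Delta^2\delta^{-q})=O(\Delta)$, by Eq. (5). ∎

**Program.** Ideally, each cell holds one of the $2^L$ odd multiples of $u$ in $(-1,1)$. The program recovers this value by bisection, using an approximation $r$ and a step $\kappa$. It also keeps a carry bit $b_0$ and two output bits $o_1,o_2$. Initially, all cells equal $-1+u$, and $\mu=1$, $r=0$, $\kappa=1/2$, $b_0=o_1=o_2=1$. The remaining program variables start at zero. Each tick runs these steps:

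1. $w\leftarrow X_\mu$.
2. $b_1\leftarrow[w>r]$ and $b_2\leftarrow[\kappa<3u/2]$.
3. $r\leftarrow r+(2b_1-1)\kappa$.
4. $b_3\leftarrow[r+2ub_0>1+u/2]$.
5. $w'\leftarrow(1-b_2)w+b_2(r+2ub_0-2b_3)$, and then $X_\mu\leftarrow w'$.
6. $r\leftarrow(1-b_2)r$ and $\kappa\leftarrow(1-b_2)\kappa/2+b_2/2$.
7. If $b_2=1$ and $\mu<d$, set $(\mu,b_0)\leftarrow(\mu+1,b_3)$. If instead $b_2=1$ and $\mu=d$, set $(\mu,b_0)\leftarrow(1,1)$. In the latter case, if $b_3=1$, also advance $o_1o_2$ along the cycle $11\to01\to00\to10\to11$.
8. Round all bits.

Step 7 is a Boolean function of the bits, and we implement it by its multilinear interpolation. The program has an absolutely bounded number of instructions, $O(\log d)$ work variables and degree $O(\log d)$. It has the form required in Eq. (8).

Consider first an exact execution. At the start of the $k$th tick spent on a cell, $\kappa=2^{-k}$, the number $r$ is a multiple of $2^{1-k}$, and $|X_\mu-r|<2^{1-k}$. This follows by induction on $k\le L$. After step 3 of tick $L$, we have $r=X_\mu$ and $b_2=1$. Step 5 then adds the carry modulo $2^L$, and $b_3$ is the next carry. Every test has margin at least $u/2$.

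A sweep of $dL$ ticks thus adds one to a $d$-digit number in base $2^L$. The output advances exactly once in every

$$M=dL\,2^{Ld}\ge N^{d/2-1}\tag{14}$$

ticks.

Now compare the actual execution with the exact one, as long as all tests have been correct. By Lemma 4, the errors behave as follows.

- Bits have error $O(\Delta)$ whenever they are used, since they are rounded in every tick.
- The error in $\kappa$ is $O(\Delta)$, since it is halved or reset in every tick.
- The error in $r$ grows by $O(\Delta)$ per tick and is reset to $O(\Delta)$ every $L$ ticks.
- The error in a cell grows by $O(\Delta)$ per tick. Every $dL$ ticks, step 5 replaces it by an error $O(L\Delta)$.

All errors are therefore $O(L\Delta)=o(u)$, and the next test is correct too. The same estimates keep all variables inside a fixed ball, so stopping at the first exit from a larger ball justifies the use of Lemma 3. By induction, the program runs correctly up to time $N^d$.

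By Eq. (13), each output bit always lies within $o(1)$ of $[0,1]$. It is within $o(1)$ of its ideal value except during a tick in which that value changes.

### 3.4 Fold line under an external drive

The output of the counter has amplitude $\delta\to0$, and the display must amplify it to order one. Write $a=\lambda_+$ and $b=\lambda_-$. Absorbing the $O(\eta)$ errors in the drive, Eq. (6) becomes

$$\dot x=-x+\tanh(ax-by+F_1),\qquad\dot y=-y+\tanh(ay+bx+F_2),\tag{15}$$

with $F_k=\delta(2o_k-1)+O(\eta)$. The square $[-1,1]^2$ is invariant. Fix a large constant $a$ with $1/(a-1)\le\rho/2$.

We first locate the fold. For $b\in[a/2,a]$ and $x\in[0,1]$, let $Y(x)$ be the positive solution of $Y=\tanh(aY+bx)$. Then $1-Y\le2e^{-a}$ and $0<Y'\le8ae^{-a}$. Define

$$E_b(x)=ax-\operatorname{artanh}x-bY(x),\qquad0\le x<1 .$$

Its maximum is continuous in $b$. It is positive for $b=a/2$, as one sees at $x=3/4$. It is negative for $b=a$, because $a(x-Y)\le2ae^{-a}$, and $x\ge Y$ forces $x\ge1/2$.

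Choose $b$ so that the maximum is zero. Let $x_*$ be a maximizer and put $y_*=Y(x_*)$. The equation $E_b'(x_*)=0$ gives $(1-x_*^2)^{-1}\in[a-1,a]$, so

$$\frac1{2a}\le1-x_*\le\frac1{a-1}.\tag{16}$$

The undriven nullclines are tangent at the fixed point $(x_*,y_*)$. Thus $(a,b)$ lies on the fold line of [2]. Define

$$\mathcal R=\{(x,y)\in[-1,1]^2:\ x\ge x_*,\ x-2y\ge x_*-2y_*\}.$$

**Lemma 5.** *Let $\delta$ be small, and let the time-dependent drives satisfy $|F_1|,|F_2|\le2\delta$.*

*(i) While $F_1\ge\delta/2$, the region $\mathcal R$ is forward invariant.*

*(ii) While $F_1\le-\delta/2$ and $y\ge x_*$, the state reaches $-\mathcal R$ within time $O(1/\delta)$.*

*Proof.* (i) On the edge $x=x_*$, $y\le y_*$, we have $\dot x>0$. The other edge consists of the points $(x_*+2r,\,y_*+r)$ with $0\le r\le1-y_*$. There, the first argument of $\tanh$ exceeds its fixed-point value by at least $ar+\delta/2$. The second exceeds its fixed-point value by at most $4(ar+\delta/2)$. Both changes have modulus below one. On the corresponding intervals, $\tanh'$ is at least $e^{-2}/a$ for the first argument and at most $4e^{2-a}$ for the second. Hence $\dot x-2\dot y>0$ for large $a$.

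(ii) Suppose first that $x\ge0$. If $y\le Y(x)-\delta/(4a)$, then

$$\dot y\ge(Y-y)-4e^{2-a}\big[a(Y-y)+2\delta\big]\ge\frac{\delta}{8a}.$$

If $y\ge Y(x)-\delta/(4a)$, then $E_b\le0$ gives $\tanh(ax-by+F_1+\delta/4)\le x$, and so $\dot x\le-c\delta$. On the curve separating the two cases, $y-Y(x)$ increases. The second case is therefore reached within time $O(1/\delta)$ and persists while $x\ge0$. It follows that $x$ reaches zero within time $O(1/\delta)$.

For $-x_*\le x\le0$, Eq. (16) gives $\dot x\le x_*-\tanh(a/4)<0$. Finally, every point with $x\le-x_*$ and $y\ge x_*$ belongs to $-\mathcal R$. ∎

Eq. (15) is unchanged by a simultaneous quarter turn of $(x,y)$ and $(F_1,F_2)$. Let $\mathcal R_k$ be $\mathcal R$ rotated counterclockwise by $k$ quarter turns. We start at $(1,1)\in\mathcal R_0\cap\mathcal R_1$.

At the first advance of the output, $F_1$ changes sign while $F_2\ge\delta/2$ throughout. By (i), the state remains in $\mathcal R_1$, where $y\ge x_*$. By (ii) it enters $\mathcal R_2$, and by (i) it stays there. The same argument applies to every later advance. Within time $O(1/\delta)$ after the $k$th advance is completed, the state lies in $\mathcal R_k\cap\mathcal R_{k+1}$, and it remains there until the next advance begins.

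In this intersection, $(1-i)(x+iy)/2$ is within $1-x_*\le\rho/2$ of $i^k$. It differs from $z$ by at most $2\sqrt2\,\rho/8+O(\eta)$, because at most $\rho N/8$ spins lie outside the display. Hence $|z-i^k|\le\rho$.

## 4 Glauber Dynamics

The network now switches memory once every $M$ ticks. To convert ticks into time, we need the mean frequency of the finite clock to a precision far beyond that of the mean field equations.

### 4.1 Phase diffusion of the clock

**Lemma 6.** *Let $\phi(\tau)$ be the clock phase, lifted to $\mathbb R$. There is a deterministic $\Omega_N\to\Omega_0$ such that, for $\tau_1\le\varepsilon^2N^d$ and $A\ge1$,*

$$\mathbb P\Big(\sup_{\tau\le\tau_1}|\phi(\tau)-\phi(0)-\Omega_N\tau|>A+1\Big)\le\frac{C\tau_1}{N\varepsilon^4A^2}+o(1).$$

*Proof.* The unsmoothed pair $Z$ is a Markov chain. Put $N'=|S'|$, and let $h_1,h_2$ be the two clock fields in the table. In clock time, $Z_k$ jumps by $\pm2/(N'\varepsilon)$ at rate

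$$\frac{N'}{4\varepsilon^2}(1\mp\varepsilon Z_k)\Big[1\pm\tanh\Big(h_k\pm\frac{1+\varepsilon^2}{N'}\Big)\Big].$$

These rates are smooth functions of $Z$. By Taylor's formula, the generator is $W\cdot\nabla+\mathcal E$, where for every $k$,

$$\|\mathcal Eg\|_{C^k}\le C_k\Big(\varepsilon^2+\frac1{N\varepsilon^4}\Big)\|g\|_{C^{k+2}}\le2C_k\varepsilon^2\|g\|_{C^{k+2}}.\tag{17}$$

The norms are taken on annuli $|\varrho|\le\mathrm{const}$, with a slightly larger annulus on the right.

For smooth $g$, let $\bar g$ be the mean of $g(\phi,0)$. By Eq. (7), the function

$$\mathcal Sg=\frac1{\Omega_0}\int_0^\phi\big[g(\phi',0)-\bar g\big]d\phi'-\int_0^\infty\big[g(\phi+\Omega_0\tau,\varrho e^{-\kappa_0\tau})-g(\phi+\Omega_0\tau,0)\big]d\tau$$

solves $W\cdot\nabla\mathcal Sg=g-\bar g$. It satisfies $\|\mathcal Sg\|_{C^k}\le C_k\|g\|_{C^{k+1}}$.

Suppose that the generator maps a phase function $\Phi$ to $\Omega+g$, with $\Omega$ constant. Then it maps $\Phi-\mathcal Sg$ to $\Omega+\bar g-\mathcal E\mathcal Sg$. By Eq. (17), this correction gains a factor $\varepsilon^2=N^{-1/(2d)}$ in the remainder, at the cost of three derivatives and a slightly smaller annulus. Start from $\Phi=\phi$ and make finitely many corrections. On a fixed annulus we obtain $\Phi=\phi+O(\varepsilon^2)$, with bounded gradient, such that

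$$(W\cdot\nabla+\mathcal E)\Phi=\Omega_N+O(N^{-d-1}),\qquad\Omega_N=\Omega_0+O(\varepsilon^2).$$

Until $Z$ leaves this annulus, $\Phi(Z(\tau))-\Phi(Z(0))-\Omega_N\tau$ is a martingale plus $O(1/N)$. Its jumps are $O(1/(N\varepsilon))$ and occur at rate $O(N/\varepsilon^2)$. Its variance at time $\tau_1$ is therefore $O(\tau_1/(N\varepsilon^4))$. On the event of Lemma 1 there is no exit, and the smoothed and unsmoothed phases differ by $o(1)$. Doob's inequality gives the claim. ∎

### 4.2 Proof of Theorem 1

By Eq. (11), we may take $d=p-O(\log p)$ and add uncoupled patterns until there are exactly $p$. Set

$$P=\frac{8\pi M}{\varepsilon^2\Omega_N},\qquad Q=\lceil MN\varepsilon^5\rceil .$$

Eqs. (5) and (14) give $Q\ge N^{d/2-1}\ge N^{p/2-C_0\log p}$. Also $QP=O(N^{d-1}\log^2N)$, so the whole run lies within the time range of Lemma 1.

Apply Lemma 6 with $\tau_1=\varepsilon^2(Q+1)P$ and $A=M\varepsilon^{1/4}$. Except with probability $O(\varepsilon^{1/2})+o(1)$, the phase error is $o(M)$ throughout the run. The $k$th advance of the output occurs during tick $kM$. It therefore occurs at time $kP/4+o(P)$, uniformly for $k\le4Q$.

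A tick lasts $O(\varepsilon^{-2})$, and the display responds within $O(1/\delta)$. Both times are $o(P)$. Sect. 3.4 now gives Eq. (3). ∎

In these networks $Q$ is of order $PN^{1-7/(4d)}$, so they also come close to the first bound in Eq. (4).

## 5 Master Equation

We turn to an arbitrary network with $p$ patterns and $|\lambda_{\mu\nu}|\le K$. Constants now depend only on $p$ and $K$. Let $\mathcal G$ be the generator of the master equation acting on observables, and let $\mathcal P_t=e^{t\mathcal G}$.

### 5.1 Configurations with nearby overlaps

The overlaps alone need not form a Markov chain. The next lemma shows that the remaining subnetwork magnetizations cannot store information reliably.

**Lemma 7.** *There are $\alpha>0$ and $t_0=O(\log N)$ with the following property. If the overlaps of two configurations differ by at most $N^{-1/2}$ in each coordinate, then the laws at time $t_0$ started from them have a common part of mass at least $\alpha$.*

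*Proof.* Run the true dynamics $\sigma$ from the first configuration. Start a copy $\sigma'$ from the second. Whenever a spin of $\sigma$ is resampled, give the same new value to that spin of $\sigma'$. The copies agree at time $t_0$ except with probability $Ne^{-t_0}$.

Their difference consists of the initial disagreements at spins that have not yet been resampled. These survive independently with probability $e^{-t}$. Computing the mean and variance gives

$$\mathbb E|m(\sigma(t))-m(\sigma'(t))|^2\le\frac pNe^{-2t}+\frac{4p}Ne^{-t}.$$

The excluded self-interaction adds $O(1/N)$ to the field difference at each disagreeing spin. Hence $\mathbb E\sum_j\big(h_j(\sigma(t))-h_j(\sigma'(t))\big)^2\le Ce^{-t}$.

The copy $\sigma'$ is updated with the fields of $\sigma$ in place of its own. The relative entropy between spins with means $\tanh h$ and $\tanh h'$ is at most $(h-h')^2/2$, because $(\log\cosh)''\le1$. Condition on the update times and sites, and apply the chain rule. The relative entropy of the law of $\sigma'$ with respect to the true dynamics from the second configuration is then at most a constant $C_1$, on any time interval.

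Two laws with relative entropy at most $C_1$ have a common part of mass at least $e^{-C_1}/2$ [20]. Take $t_0=C_1+\log4N$ and $\alpha=e^{-C_1}/4$. ∎

### 5.2 Proof of Theorem 2

Assume Eq. (2), and define the approximate eigenfunction

$$w=\frac1T\int_0^Te^{-i\omega t}\,\mathcal P_tf\,dt .$$

Then $|w|\le1$, and $|w|\ge1/2$ at the initial configuration. Integration by parts and Duhamel's formula give

$$|\mathcal Gw-i\omega w|\le\frac2T,\qquad|\mathcal P_tw-e^{i\omega t}w|\le\frac{2t}T .\tag{18}$$

Let $\langle\cdot\rangle$ denote the expectation at a uniformly random time in $[0,T/8]$. By Eq. (18), $\langle|w|\rangle\ge1/4$, so the event $|w|\ge1/8$ has probability at least $1/8$. For every observable $g$,

$$|\langle\mathcal Gg\rangle|\le\frac{16\|g\|_\infty}T .\tag{19}$$

**The frequency bound.** Let $\Gamma=\mathcal G|w|^2-2\,\mathrm{Re}(\bar w\,\mathcal Gw)$. This is the sum of the squared moduli of the jumps of $w$, weighted by their rates. Eqs. (18) and (19) give $\langle\Gamma\rangle\le C/T$. The total jump rate is at most $N$, so $|\mathcal Gw|^2\le N\Gamma$. Averaging $\omega|w|\le2/T+\sqrt{N\Gamma}$ yields

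$$\omega T\le C\big(1+\sqrt{NT}\big).\tag{20}$$

Writing $NT=(N/\omega)\,\omega T$, we deduce $\omega T\le C(1+N/\omega)$.

**The function $w$ is close to a small set.** If $T\le t_0$, Eq. (20) already proves the second bound. Assume $T>t_0$, and let $V=\mathcal P_{t_0}|w|^2-|\mathcal P_{t_0}w|^2$ be the variance of $w$ after time $t_0$. Eqs. (18) and (19) give $\langle V\rangle\le Ct_0/T$.

Partition the overlap space into $n=O(N^{p/2})$ cubes of side $N^{-1/2}$. In each occupied cube, choose a configuration $\sigma_*$ that minimizes $V$. For any $\sigma$ in that cube, integrating over the common part in Lemma 7 gives

$$\frac\alpha2\,|\mathcal P_{t_0}w(\sigma)-\mathcal P_{t_0}w(\sigma_*)|^2\le V(\sigma)+V(\sigma_*)\le2V(\sigma).$$

Let $\mathcal U$ be the set of the at most $n$ points $e^{-i\omega t_0}\mathcal P_{t_0}w(\sigma_*)$. Using Eq. (18) again, we find

$$\langle\operatorname{dist}(w,\mathcal U)\rangle\le C\sqrt{t_0/T}.\tag{21}$$

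**A rotating signal cannot stay near a small set.** Let $D(\phi)$ be the distance on the circle from $\phi$ to the arguments of the points of $\mathcal U$, with $\arg0=0$. Its mean over the circle satisfies $\bar D\ge\pi/(2n)$. Take a smooth cutoff $0\le\chi\le1$ that vanishes on $[0,1/16]$ and equals one on $[1/8,1]$. Define

$$\Psi(w)=\chi(|w|)\int_0^{\arg w}\big(\bar D-D(\phi)\big)\,d\phi .$$

This function is well defined on the unit disk. Since $D$ is 1-Lipschitz, $\Psi$, its gradient and the Lipschitz constant of its gradient are bounded by absolute constants. Taylor's formula and Eq. (18) give

$$\mathcal G\,\Psi(w)=\omega\,\chi(|w|)\big(\bar D-D(\arg w)\big)+O(1/T+\Gamma).$$

We have $\langle\chi(|w|)\rangle\ge1/8$ and $\chi(|w|)D(\arg w)\le16\pi\operatorname{dist}(w,\mathcal U)$. Averaging and using Eqs. (19) and (21), we obtain

$$\frac1n\le\frac C{\omega T}+C\sqrt{\frac{t_0}T}.$$

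Thus either $\omega T\le Cn$ or $T\le Cn^2t_0$. In the second case, Eq. (20) gives $\omega T\le Cn\sqrt{Nt_0}$. Both cases imply $\omega T\le CN^{(p+1)/2}\sqrt{\log N}$. ∎

## 6 Conclusions

The linear coherence time found in [2] cannot be improved at a fixed frequency. When the period may grow, the number of stored patterns sets the limit. With $p$ fixed and large and $\lambda$ bounded, the best networks complete $N^{p/2+O(\log p)}$ coherent periods. Critical behavior enters the construction three times. The cusp provides a slow clock, the multicritical subnetwork provides nearly neutral directions that store digits, and the fold line converts a vanishing signal into full retrieval.

The construction is asymptotic. Its patterns and couplings are tuned with $N$, its initial state is prepared, and its constants are large. We make no claim about its stationary state or about networks of biological size.

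It remains open whether the loss of $O(\log p)$ in the exponent is necessary, and how few patterns suffice to beat the linear law. It would also be interesting to know the optimal exponent for independent random patterns and a matrix $\lambda$ that does not depend on $N$.
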